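\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\O}{\mathbb{O}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\fO}{\mathscr{O}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title{\textbf{Observation Grouping---Sharp Limits on Compressing\\ the Observations of an Observable POMDP}}
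\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A POMDP is $\alpha$-observable if its emissions retain at least an $\alpha$ fraction of the $\ell_1$-distance between any two beliefs. Liu, Netrapalli, Szepesv\'ari and Jin showed that the observations of such a model can be merged into finitely many groups at the price of halving $\alpha$. Their bound on the number of groups is doubly exponential in the number $S$ of latent states. This paper asks how many groups are really needed.

The answer has a threshold at $\alpha=1/2$. Above it, $\cO(S)$ groups retain constant observability. At or below it, retaining \emph{any} positive constant can require $2^{S^{\Omega(1)}}$ groups. For small $\alpha$ we determine the tradeoff, which is a staircase. With $S^\theta$ bits per observation, where $0<\theta<1$ and $1/\theta$ is not an integer, the best observability that can be guaranteed for large $S$ is $\alpha^{\lceil 1/\theta\rceil}$, up to factors depending only on $\theta$. It is attained by drawing samples from the posterior under a prior chosen by a fixed-point argument. As a consequence of our lower bounds, some observable POMDPs are learnable in $\mathrm{polylog}(S)$ episodes from raw observations, but not from any fixed representation with $\mathrm{polylog}(S)$ bits.
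\end{abstract}

\section{Introduction}

Agents in robotics, medicine and games often receive observations that are far larger than the state they describe. Such observations are usually compressed before anything is learned from them. In a block MDP \cite{du}, this costs nothing: the observation determines the latent state, so $\log_2S$ bits carry everything that matters. In a partially observable Markov decision process (POMDP), an observation only induces a posterior over states, and it is less clear what a short description can retain.

The property one would most like to retain is \emph{observability} \cite{ekm,gmr}, on which many guarantees for learning POMDPs depend. In their analysis of optimistic maximum likelihood estimation, Liu, Netrapalli, Szepesv\'ari and Jin \cite[Appendix D.2]{omle} prove an \emph{observation grouping} lemma. It partitions an arbitrary observation space into finitely many meta-observations so that an $\alpha$-observable model stays $\alpha/2$-observable. Their construction spends $(C/\alpha)^{\cO(S)}$ bits on each emission. Only finiteness matters for their purposes, and they do not try to reduce this number. We study the quantitative question:
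\begin{center}
\emph{How much observability can be kept when each observation is reduced to $b$ bits?}
\end{center}
Two features separate this question from familiar compression problems.

\paragraph{Challenge 1: Merging observations creates cancellation.} The emission distributions span an $S$-dimensional subspace of $L_1$, and every such subspace embeds almost isometrically in dimension $\cO(S\log S)$ \cite{talagrand}. That embedding keeps a few coordinates and scales them up. A grouping cannot amplify a rare observation. It can only add coordinates together, and the difference between two beliefs may cancel in the sum.

\paragraph{Challenge 2: One grouping must serve all scales.} Two beliefs may differ on a single state, on half of all states, or on sets of many sizes at once. After grouping, the signal from a concentrated part of the difference can cancel the signal from a diffuse part. The scales therefore cannot be treated separately.

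\medskip
We show that this interaction between scales determines the answer. A budget of $S^\theta$ bits resolves a $\theta$ fraction of the scales at a time, and each of the $\lceil1/\theta\rceil$ resulting windows costs one factor of $\alpha$.

\subsection{Overview of our results}

\begin{itemize}
\item For every integer $L\ge1$, we group any $\alpha$-observable emission using $\cO(\alpha^{-2}S^{1/L}\log S)$ bits while keeping observability $(c\alpha)^L$ (Theorem \ref{thm:upper}).

\item We construct explicit emissions for which $o(S^{1/L})$ bits keep at most $(C\alpha)^{L+1}$ (Theorem \ref{thm:lower}). The two results give the staircase $\alpha^{\lceil1/\theta\rceil}$ (Corollary \ref{cor:stair}).

\item We show that $S^{o(1)}$ bits guarantee constant observability if and only if $\alpha>1/2$, in which case $\log_2S+\cO_\alpha(1)$ bits suffice (Proposition \ref{prop:half} and Theorem \ref{thm:threshold}).

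\item We settle the size of the grouping in \cite{omle} for small constant $\alpha$. Keeping $\alpha/2$ for a family of $M$ emissions takes $2^{\Theta(MS)}$ groups in the worst case (Corollary \ref{cor:class}).

\item We show that the lost observability can make learning superpolynomially harder (Theorem \ref{thm:lock}). In contrast, $\log_2S$ bits suffice to test a belief that is known when the grouping is chosen (Proposition \ref{prop:local}).
\end{itemize}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
& \textbf{Original $\alpha$} & \textbf{Bits per observation} & \textbf{Observability kept}\\ \hline
\cite{omle} & any & $(C/\alpha)^{\cO(S)}$ suffice & $\alpha/2$\\ \hline
& $\alpha\le1/256$ & $\Theta_\alpha(S)$ are needed and suffice & $\alpha/2$\\ \cline{2-4}
This & $\alpha\le1/4$ & $S^\theta$, with $\theta<1$ and $1/\theta\notin\mathbb{N}$ & $\Theta_\theta(\alpha^{\lceil1/\theta\rceil})$\\ \cline{2-4}
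work & $\alpha\le1/2$ & $S^{o(1)}$ & $o(1)$\\ \cline{2-4}
& $\alpha>1/2$ & from $\log_2S+\cO_\alpha(1)$ to $S^{o(1)}$ & $\Theta(2\alpha-1)$\\ \hline
\end{tabular}
\caption{Worst-case cost of grouping one emission, for fixed $\alpha$ and large $S$.}
\end{table}

\subsection{Technical contribution}

\begin{itemize}
\item \textbf{A prior under which observability holds at every scale.} We prove that observability implies a reverse data processing inequality for a truncated $\chi^2$-divergence around a suitable prior (Lemma \ref{lem:prior}). One prior works for all perturbations and all truncation levels. This is a change of density in the spirit of Maurey \cite{maurey}. Its proof combines Brouwer's theorem with the representation of Orlicz norms by sums of independent variables \cite{bdc}. It lets us apply Maurey's sampling method \cite{pisier} to one window of scales at a time.

\item \textbf{Emissions whose observability is spread over many bits.} Our hard emission reports a guess for the state and a long random list of alternatives. A typical list misses the few alternatives on which two beliefs differ most, which makes the emission observable. A short description of the list says little about any given entry, by the standard argument for random access codes \cite{nayak}. Grouping therefore replaces the list by its mean, and we arrange for the mean to be badly conditioned. The nearly invisible vector is an alternating sum over growing neighborhoods, similar to the tree vectors of Guruswami, Manohar and Mosheiff \cite{gmm}.
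\end{itemize}

\subsection{Related works}

\paragraph{Observable POMDPs.} Observability and related conditions give polynomial sample complexity \cite{scary,omle,cbm} and quasi-polynomial learning algorithms \cite{gmr}. Kara, Bayraktar and Y\"uksel \cite{kby} bound the loss in value caused by discretizing observations, under regularity assumptions on the emission. We make no such assumptions and measure the loss in observability. Apart from the lemma in \cite{omle}, we know of no earlier bound on this loss that applies to all $\alpha$.

\paragraph{Decoding the latent state.} Dor \cite{dor} proved that if unit vectors $f_s\in L_1$ satisfy $\norm{\sum_sx_sf_s}_1\ge\alpha\norm{x}_1$ for all $x$, then they carry mass at least $\alpha^2$ on disjoint sets. This yields a diagonally dominant matrix when $\alpha>1/\sqrt2$, and our proof for $\alpha>1/2$ follows his method. Dobson, Jog and Shiu \cite{djs} show that every $\alpha$-observable emission has a decoder that is correct with probability $\Omega(\alpha^2)$ in each state, and use it for planning. Our examples show that the output of such a decoder need not have constant observability, even together with $S^{o(1)}$ further bits. Bourgain's uncomplemented copy of $\ell_1$ \cite{bourgain} is a related obstruction for signed operators, but it concerns maps back to exactly $S$ coordinates.

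\paragraph{Channel quantization.} Information theory has studied quantizers that preserve mutual information under a given prior \cite{kt,bnop}, or a divergence between a given pair of distributions \cite{pjl}. Observability asks for a multiplicative guarantee over all pairs of priors. This uniformity is the source of both the threshold and the staircase.

\section{Preliminaries}

\paragraph{Notation.} We write $\norm{\cdot}$ for the $\ell_1$-norm of a vector or a signed measure, $\Delta_S$ for the distributions on $[S]$, $e_s$ for the standard basis vectors and $\one$ for the all-ones vector. A vector $x$ is \emph{balanced} if $\one^\top x=0$. We let $\clip_r(y)$ be the point of $[-r,r]$ nearest to $y$, and $y_+=\max\{y,0\}$. Subscripts in $\cO_\alpha$, $\Theta_\theta$ or $C_L$ list the parameters on which a constant may depend. Throughout, $S\ge2$.

\subsection{Observable POMDPs}

At each step $h\in[H]$ of an episode, a POMDP is in a hidden state $s_h\in[S]$. The agent sees $o_h\sim\O(\cdot\mid s_h)$ and receives a reward determined by $o_h$. It then takes an action $a_h$, and the next state is drawn from a distribution depending on $(h,s_h,a_h)$. The \emph{emission} $\O$ takes values in an arbitrary measurable space $\fO$. For $x\in\R^S$ we write $\O x=\sum_sx_s\O(\cdot\mid s)$.

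\begin{definition}[Observability]
The observability of $\O$ is
\[
\obs(\O)=\inf\big\{\norm{\O x}/\norm{x}:~x\neq0\text{ is balanced}\big\}.
\]
We call $\O$ \emph{$\alpha$-observable} if $\obs(\O)\ge\alpha$.
\end{definition}

Balanced vectors are the multiples of differences of two beliefs, so this is the single-step condition of \cite{omle}.

\subsection{Groupings}

\begin{definition}[Grouping]
A \emph{$b$-bit grouping} is a measurable map $\Phi:\fO\to[N]$ with $N\le2^b$. A \emph{randomized grouping} is a Markov kernel from $\fO$ to $[N]$. In both cases $\Phi\O$ denotes the emission that reports only the group. We define
\[
G_S(\alpha,b)=\inf_{\O}\ \sup_{\Phi}\ \obs(\Phi\O),
\]
where $\O$ ranges over $\alpha$-observable emissions on $S$ states and $\Phi$ over $b$-bit groupings.
\end{definition}

Thus $G_S(\alpha,b)$ is what $b$ bits can guarantee to a designer who knows the emission. Our hardness results hold for randomized groupings as well. We use three elementary facts, proved in Appendix \ref{app:basic}.

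\begin{lemma}\label{lem:basic}
Let $\O$ be $\alpha$-observable.
\begin{enumerate}[label=(\alph*)]
\item For every $\epsilon>0$, some grouping with at most $(e+e/\epsilon)^S$ groups has $\obs(\Phi\O)\ge\alpha-\epsilon$.
\item Suppose $\fO$ is finite. Any randomized grouping can be made deterministic at all but $d$ observations while preserving $d$ given linear functions of its entries. A randomized grouping with $N$ groups can be replaced by a deterministic one with $N(S+1)$ groups and no smaller observability.
\item Every $x\in\R^S$ satisfies $\norm{\O x}\ge\alpha\norm{x}-(1-\alpha)|\one^\top x|$. Adding new states, each of which always emits its own new symbol, preserves $\alpha$-observability.
\end{enumerate}
\end{lemma}

\section{Grouping by Posterior Sampling}

In this section, we construct groupings for arbitrary observable emissions. By Lemma \ref{lem:basic}(a), it is enough to treat a finite observation space in which every observation can occur. The proofs are in Appendix \ref{app:upper}.

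\subsection{Algorithm}

Algorithm \ref{alg:sample} describes an observation by $k$ states drawn from its posterior. The prior has to be chosen with care, since two states may be distinguished only by observations under which both have tiny posterior weight.

\begin{algorithm}[h]
\caption{\textsc{Posterior Sample Grouping} $(\O,\mu,k)$}\label{alg:sample}
\begin{algorithmic}[1]
\STATE \textbf{input:} an observation $o$
\STATE compute the posterior $p_o(s)=\mu_s\O(o\mid s)/(\O\mu)_o$
\STATE \textbf{output} independent samples $s^1,\ldots,s^k\sim p_o$
\end{algorithmic}
\end{algorithm}

For a number $r>0$ and a positive vector $\mu$, define
\[
\varphi_r(y)=\min\{|y|,\,y^2/r\},\qquad \cE(x;\mu)=\sum_s\varphi_{\mu_s}(x_s).
\]
The functional $\cE$ counts the entries of $x$ above $\mu$ in full and discounts those below it.

\begin{lemma}[Observability at every scale]\label{lem:prior}
Let $\O$ be $\alpha$-observable and let $\mu_0\in\Delta_S$ have full support. There exists $\mu\in\Delta_S$ with $\mu\ge\mu_0/2$ such that every balanced $x$ satisfies
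\[
\cE(\O x;\,\alpha\O\mu)\ \ge\ \frac{\alpha}{300}\,\cE(x;\mu).
\]
\end{lemma}

Scaling $x$ up recovers $\ell_1$-observability, and scaling it down gives a $\chi^2$ version. At intermediate scales, the lemma says that a concentrated change of belief causes a concentrated change in the observations. Such a change can be detected from few samples.

\subsection{Theoretical guarantees}

\begin{theorem}\label{thm:upper}
For every $\alpha\in(0,1]$ and integer $L\ge1$, every $\alpha$-observable emission has a grouping $\Phi$ with $\cO(\alpha^{-2}S^{1/L}\log S)$ bits such that
\[
\obs(\Phi\O)\ge(\alpha/10^4)^L.
\]
\end{theorem}

The hidden constant is absolute, and nothing depends on the observation space. For example, about $\sqrt S$ bits keep observability $\Omega(\alpha^2)$, and about $S^{1/3}$ bits keep $\Omega(\alpha^3)$. Taking $L$ proportional to $\log S$ shows that, for fixed $\alpha,\delta>0$ and large $S$, polynomially many groups keep observability $S^{-\delta}$.

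\subsubsection{Special case: observability above one half}

When $\alpha>1/2$, a decoder that may abstain does almost all the work.

\begin{proposition}\label{prop:half}
If $\alpha>1/2$, every $\alpha$-observable emission has a grouping $\Phi$ with $\cO_\alpha(S)$ groups such that $\obs(\Phi\O)\ge(2\alpha-1)/25$.
\end{proposition}

\section{Hardness of Grouping}

In this section, we show that one explicit family matches both guarantees above. The proofs are in Appendix \ref{app:lower}.

\subsection{Guess-and-list emissions}

\begin{definition}[Guess-and-list emission]\label{def:hard}
Fix an integer $L\ge1$, a prime $q>2L$, and numbers $\lambda\ge1$ and $\zeta\in(0,1)$. Set
\[
t=\frac{q-1}{2},\qquad m=\left\lceil\frac{96\lambda^2L^2}{\zeta^2}\right\rceil,\qquad\eta=\frac{\zeta}{8m}.
\]
The states are the $n=q^L$ points of $\F_q^L$. Let
\[
\Gamma=\{(a,a^2,\ldots,a^L):~a\text{ is a nonzero square in }\F_q\},
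\]
so that $|\Gamma|=t$. In state $s$, draw $\xi\in\{0,1\}^\Gamma$ with independent Bernoulli$(\eta)$ entries. With probability $1/(1+\lambda)$, set $u=s$. Otherwise, choose $\gamma\in\Gamma$ uniformly, set $u=s+\gamma$, and overwrite $\xi_\gamma$ with $1$. The observation is $(u,\xi)$.
\end{definition}

Either the guess $u$ is correct, or the state is on the list $\{u-\gamma:\xi_\gamma=1\}$. By the \emph{reference law} we mean the law under which $u$ is uniform and $\xi$ is an independent Bernoulli$(\eta)$ vector. For a randomized grouping $\Phi$ with $N$ groups, let $I(\Phi)\le\ln N$ be the mutual information between the observation and its group under this law.

\begin{proposition}\label{prop:hard}
The guess-and-list emission satisfies $\obs(\O)\ge(1-\zeta)/(1+\lambda)$. There are nonzero balanced vectors $\{x^v\}_{v\in\F_q^L}$ such that every randomized grouping satisfies
\begin{equation}\label{eq:hard}
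\min_v\frac{\norm{\Phi\O x^v}}{\norm{x^v}}\le\frac{8}{(1+\lambda)\lambda^L}+\frac{4(3L)^{L+1}}{\sqrt q}+\frac1\eta\sqrt{\frac{I(\Phi)}{q-1}}.
\end{equation}
\end{proposition}

Note that $\eta$ does not depend on $q$. As $q$ grows, a grouping with $o(q)$ bits therefore loses a factor of order $\lambda^L$.

\subsection{Theoretical results}

\begin{theorem}\label{thm:lower}
For $\alpha\in(0,1/4]$, integers $L\ge1$ and $S\ge(4L)^L$, and all $b\ge0$,
\[
G_S(\alpha,b)\le4(4\alpha)^{L+1}+\frac{C_L}{\alpha^2}\sqrt{\frac{1+b}{S^{1/L}}}.
\]
\end{theorem}

Applying Theorem \ref{thm:upper} with $L=\lceil1/\theta\rceil$ and Theorem \ref{thm:lower} with $L=\lfloor1/\theta\rfloor$ gives our main result.

\begin{corollary}[Staircase]\label{cor:stair}
Fix $\alpha\in(0,1/4]$ and $\theta\in(0,1)$ with $1/\theta\notin\mathbb{N}$. For all large $S$,
\[
(\alpha/10^4)^{\lceil1/\theta\rceil}\ \le\ G_S(\alpha,S^\theta)\ \le\ 5\,(4\alpha)^{\lceil1/\theta\rceil}.
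\]
\end{corollary}

In the worst case, $S^{0.51}$ bits are thus as good as $S^{0.99}$ bits up to a constant, while $S^{0.49}$ bits lose another factor of $\alpha$.

The loss $\lambda^L$ is unbounded for every $\lambda>1$, and $\lambda$ near $1$ corresponds to $\alpha$ near $1/2$. This locates the threshold.

\begin{theorem}[Threshold]\label{thm:threshold}
For every $\alpha\in(0,1]$ and $\epsilon>0$, there exists $\theta>0$ such that for all large $S$,
\[
G_S(\alpha,S^\theta)\le(2\alpha-1)_++\epsilon.
\]
\end{theorem}

At $\alpha=1/2$, the number of groups needed for constant observability therefore jumps from $\cO(S)$ to $2^{S^{\Omega(1)}}$. The theorem also shows that the factor $2\alpha-1$ in Proposition \ref{prop:half} has the right order.

\paragraph{Model classes.} The grouping in \cite{omle} must serve a whole model class. No bits can be shared between models in the worst case, beyond a constant factor.

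\begin{corollary}\label{cor:class}
Fix $\alpha\in(0,1/256]$ and let $S$ be large. Any $M$ $\alpha$-observable emissions on $S$ states and a common observation space have a common grouping with $\cO(MS\log(1/\alpha))$ bits under which all remain $\alpha/2$-observable. For every $M$, some such family requires $\Omega(\alpha^6MS)$ bits.
\end{corollary}

\section{Learning from Grouped Observations}

In this section, we show that the lost observability has a statistical cost. The proofs are in Appendix \ref{app:learning}.

\subsection{Fixed groupings}

We hide a combination lock, as in \cite{scary}, along one of the vectors $x^v$. The optimal policy is a fixed action sequence, so grouping does not reduce the attainable value.

\begin{theorem}\label{thm:lock}
Take a guess-and-list emission, let $\alpha=(1-\zeta)/(1+\lambda)$, and let $\alpha_b$ be the right-hand side of \eqref{eq:hard} with $I(\Phi)$ replaced by $b$. For every $H\ge3$, there is a class of $\alpha$-observable POMDPs with $S=n+2$ states, two actions and a common known emission such that:
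\begin{enumerate}[label=(\alph*)]
\item from raw observations, $\cO(H\alpha^{-2}\log(SH))$ episodes suffice to find an optimal policy with probability $2/3$;
\item for every $b$-bit randomized grouping fixed in advance, a learner that sees only groups and rewards needs $\Omega(\min\{1/\alpha_b,2^H\})$ episodes to find a $1/4$-optimal policy with probability $2/3$.
\end{enumerate}
\end{theorem}

For a concrete separation, take $\lambda=2$, $\zeta=1/2$, $H=L+2$, and a prime $q$ between $(6L)^{2L+2}$ and twice that number. Then $\alpha=1/6$, $L=\Theta(\sqrt{\log S/\log\log S})$, and $\alpha_b=\cO(2^{-L})$ for all $b\le2^L$. Raw observations need $\mathrm{polylog}(S)$ episodes. Every fixed representation with $\mathrm{polylog}(S)$ bits needs $\exp(\Omega(\sqrt{\log S/\log\log S}))$.

\subsection{Beyond fixed groupings}

The hardness relies on both beliefs being unknown when the grouping is chosen. If one of them is known, a single posterior sample detects every large deviation from it.

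\begin{proposition}\label{prop:local}
There is an absolute constant $c>0$ with the following property. For every $\alpha$-observable emission and every $\nu\in\Delta_S$, some randomized grouping with $S$ groups satisfies
\[
\norm{\Phi\O(\nu'-\nu)}\ge c\,\alpha^4\norm{\nu'-\nu}^2\qquad\text{for all }\nu'\in\Delta_S.
\]
\end{proposition}

The square cannot be replaced by a first power: for uniform $\nu$, that would contradict Theorem \ref{thm:threshold}.

\section{Conclusion}

We determined how much observability survives when each observation is reduced to $S^\theta$ bits. The exponent of $\alpha$ is $\lceil1/\theta\rceil$, and short groupings guarantee constant observability exactly when $\alpha>1/2$.

Several questions remain. For polynomially many groups and $\alpha\le1/2$, we rule out constant observability and achieve $S^{-\delta}$ for every $\delta>0$, but we do not know the exact rate. The prior in Lemma \ref{lem:prior} comes from a fixed-point theorem, and we have no efficient way to compute it. Finally, we treated only single-step observability.

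\appendix

\section{Proofs for Preliminaries}\label{app:basic}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
(a) The measure $\omega=\sum_s\O(\cdot\mid s)$ has mass $S$. Let $p_o\in\Delta_S$ be the vector of densities of the measures $\O(\cdot\mid s)$ with respect to $\omega$, so that $\O x$ has density $\langle p_o,x\rangle$. Group $o$ according to $(\lfloor Sp_o(s)/\epsilon\rfloor)_{s\in[S]}$. This is a nonnegative integer vector with sum at most $S/\epsilon$, so it takes at most $\binom{\lfloor S/\epsilon\rfloor+S}{S}\le(e+e/\epsilon)^S$ values. Within a group, $\langle p_o,x\rangle$ varies by at most $\epsilon\norm{x}/S$. Hence $\norm{\Phi\O x}\ge\norm{\O x}-\epsilon\norm{x}$.

(b) Take a vertex of the polytope of kernels on which the $d$ functions have the prescribed values. If it were random at more than $d$ observations, its two-sided perturbations among kernels would span a space of dimension greater than $d$. A nonzero one would preserve all $d$ functions, which is impossible at a vertex. For the second claim, preserve the $NS$ entries of $\Phi\O$ and give each remaining random observation its own group. Then $\Phi\O$ is obtained from the resulting emission by a Markov kernel, and kernels do not increase $\norm{\cdot}$.

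(c) We may assume $\sigma=\one^\top x\ge0$. If $x\ge0$, then $\norm{\O x}=\norm{x}$. Otherwise pick $s$ with $x_s<0$. The vector $x-\sigma e_s$ is balanced and has norm $\norm{x}+\sigma$, so $\norm{\O x}\ge\alpha(\norm{x}+\sigma)-\sigma$. Now let $(x,x')$ be balanced, with $x'$ on the new states. Since $\norm{x'}\ge|\one^\top x|$, we get $\norm{\O x}+\norm{x'}\ge\alpha(\norm{x}+\norm{x'})$.
\end{proof}

\section{Proofs for Grouping by Posterior Sampling}\label{app:upper}

\subsection{Observability at every scale (Lemma \ref{lem:prior})}

Let $c_0=1/300$ and $\mathcal{K}=\{\mu\in\Delta_S:\mu\ge\mu_0/2\}$. Suppose that every $\mu\in\mathcal{K}$ is violated by some balanced vector. We combine these vectors into one that violates observability.

\paragraph{Step 1. A prior that dominates its own violations.} For balanced $x$, the function
\[
d_x(\mu)=\big(c_0\alpha\,\cE(x;\mu)-\cE(\O x;\alpha\O\mu)\big)_+
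\]
is continuous on $\mathcal{K}$. By compactness, there are finitely many balanced vectors $x^i$ with $\sum_id_{x^i}>0$ on $\mathcal{K}$. The weights $w_i(\mu)=d_{x^i}(\mu)/\sum_jd_{x^j}(\mu)\cE(x^j;\mu)$ are continuous and nonnegative, and they satisfy
\begin{equation}\label{eq:weights}
\sum_iw_i\,\cE(x^i;\mu)=1,\qquad V:=\sum_iw_i\,\cE(\O x^i;\alpha\O\mu)\le c_0\alpha.
\end{equation}
Define $r(\mu)\in\Delta_S$ by $r_s(\mu)=\sum_iw_i(\mu)\varphi_{\mu_s}(x^i_s)$. By Brouwer's theorem, the map $\mu\mapsto(\mu_0+r(\mu))/2$ has a fixed point in $\mathcal{K}$. We fix this $\mu$, for which $r\le2\mu$.

Let $Z=\sum_i\xi_ix^i$, where the $\xi_i$ are independent and each is a difference of two independent Poisson variables with mean $w_i/2$. Then $Z$ is balanced. Each $\xi_i$ is symmetric and satisfies
\[
\E|\xi_i|\le w_i,\qquad\E\xi_i^2=w_i,\qquad\E\cos(t\xi_i)=e^{-w_i(1-\cos t)}.
\]

\paragraph{Step 2. $Z$ is large.} Fix $s$. Let $y_i=x^i_s/\mu_s$ and $\psi(t)=\sum_iw_i(1-\cos ty_i)$. For $t\in[0,1]$,
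\[
\psi(t)\le\sum_iw_i\varphi_1(y_i)=r_s/\mu_s\le2,
\]
so $1-e^{-\psi(t)}\ge\psi(t)/3$. Since $1-\cos z\ge z^2/3$ for $|z|\le1$, integrating up to $\min\{1,1/|y|\}$ gives $\int_0^1(1-\cos ty)t^{-2}dt\ge\varphi_1(y)/3$. Therefore
\[
\frac{\E|Z_s|}{\mu_s}=\frac2\pi\int_0^\infty\frac{1-e^{-\psi(t)}}{t^2}\,dt\ge\frac{2}{9\pi}\cdot\frac{r_s}{\mu_s}.
\]
Multiplying by $\mu_s$ and summing yields $\E\norm{Z}\ge2/(9\pi)>1/15$.

\paragraph{Step 3. $\O Z$ is small.} Fix $o$. Let $\tau_o=\alpha(\O\mu)_o$, $y_i=(\O x^i)_o$ and $v_o=\sum_iw_i\varphi_{\tau_o}(y_i)$. We use first moments for the large terms and the variance for the others:
\[
\E|(\O Z)_o|\le\sum_{|y_i|>\tau_o}w_i|y_i|+\Big(\sum_{|y_i|\le\tau_o}w_iy_i^2\Big)^{1/2}\le v_o+\sqrt{\tau_ov_o}.
\]
We have $\sum_o\tau_o=\alpha$ and $\sum_ov_o=V$. By Cauchy--Schwarz and \eqref{eq:weights},
\[
\E\norm{\O Z}\le V+\sqrt{\alpha V}\le(c_0+\sqrt{c_0})\alpha<\alpha/15<\alpha\,\E\norm{Z}.
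\]
This contradicts $\alpha$-observability. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Assume first that $\fO$ is finite. Take $\mu$ from Lemma \ref{lem:prior} with $\mu_0$ uniform, and set
\[
\kappa=\frac{\alpha}{3600},\qquad B=(2S)^{1/L},\qquad k=\left\lceil\frac{B}{\alpha\kappa}\right\rceil.
\]
Let $\Phi$ be the randomized grouping of Algorithm \ref{alg:sample}. Fix a balanced $x$ with $\norm{x}=1$. Expectations below are over $s\sim\mu$, $o\sim\O(\cdot\mid s)$ and the samples $s^1,\ldots,s^k$. Define
\[
f(s)=x_s/\mu_s,\qquad F(o)=\E[f(s)\mid o]=(\O x)_o/(\O\mu)_o.
\]
Then $\E|f|=1$ and $|f|\le2S=B^L$. Any function $\psi$ of the samples with $|\psi|\le1$ satisfies
\begin{equation}\label{eq:test}
\norm{\Phi\O x}\ge\E[\psi F].
\end{equation}

\paragraph{Step 1. Choosing a window.} Let $a(\tau)=\E\varphi_\tau(f)$ and $T(\tau)=\E(|f|-\tau)_+$. We have $T\le a$ and $T(B^L)=0$. Also $a(1)\ge3/4$, because $\varphi_1(y)\ge|y|-1/4$. Let $j\in\{0,\ldots,L-1\}$ be the first index with $T(B^{j+1})\le\kappa a(B^j)$. For $i<j$ we have $a(B^{i+1})\ge T(B^{i+1})>\kappa a(B^i)$. Writing $\tau=B^j$ and $a=a(\tau)$, we obtain
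\begin{equation}\label{eq:window}
a\ge\tfrac34\kappa^{L-1},\qquad T(B\tau)\le\kappa a,\qquad\E\varphi_{\alpha\tau}(F)\ge12\kappa a.
\end{equation}
The last inequality is Lemma \ref{lem:prior} applied to $x/\tau$.

\paragraph{Step 2. Estimating inside the window.} Let $g=\clip_{B\tau}(f)$, $Y=\E[g(s)\mid o]$ and $\widehat Y=\frac1k\sum_ig(s^i)$. Then $\E|F-Y|\le T(B\tau)\le\kappa a$. Since $g^2\le B\tau\varphi_\tau(f)$,
\begin{equation}\label{eq:var}
\E(\widehat Y-Y)^2\le\frac{\E g^2}{k}\le\frac{B\tau a}{k}\le\alpha\tau\cdot\kappa a.
\end{equation}

\paragraph{Step 3. The test.} Take $\psi=\clip_1(\widehat Y/(\alpha\tau))$. We claim that pointwise
\begin{equation}\label{eq:pointwise}
\psi Y\ge\tfrac12\varphi_{\alpha\tau}(Y)-3(\widehat Y-Y)^2/(\alpha\tau).
\end{equation}
By scaling and symmetry, assume $\alpha\tau=1$ and $Y\ge0$, and let $d=|\widehat Y-Y|$. If $d\le Y/2$, then $\psi\ge\min\{1,Y/2\}$, so $\psi Y\ge\varphi_1(Y)/2$. If $d>Y/2$, then $\psi Y\ge\min\{0,Y(Y-d)\}\ge-d^2/4$, while $\varphi_1(Y)/2\le2d^2$. This proves the claim.

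The function $\varphi_{\alpha\tau}$ is $2$-Lipschitz, so $\E\varphi_{\alpha\tau}(Y)\ge10\kappa a$. Combining \eqref{eq:test}--\eqref{eq:pointwise},
\[
\norm{\Phi\O x}\ge\E[\psi Y]-\kappa a\ge(5-3-1)\kappa a\ge\tfrac34\kappa^L.
\]

For a general emission, first apply Lemma \ref{lem:basic}(a) with $\epsilon=\alpha/2$, then the construction above, then Lemma \ref{lem:basic}(b). The result is a deterministic grouping with at most $S^k(S+1)$ groups, where $k=\cO(\alpha^{-2}S^{1/L})$. Its observability is at least $\frac34(\alpha/7200)^L\ge(\alpha/10^4)^L$. \qed

\subsection{Observability above one half (Proposition \ref{prop:half})}

Let $\delta=0.9(2\alpha-1)$ and $K=\lceil4/\delta^2\rceil$. By Lemma \ref{lem:basic}(a), we may assume that $\fO$ is finite and $\obs(\O)\ge(1+\delta)/2$.

\paragraph{Step 1. A decoder for all but $K$ states.} As in \cite{dor}, we combine random signs with duality. For $a\in\R^S_{\ge0}$ and independent uniform signs $\sigma_s$,
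\begin{equation}\label{eq:signs}
\E\Big|\sum_s\sigma_sa_s\Big|\le\tfrac12\norm{a}+\tfrac12\big(2\norm{a}_\infty-\norm{a}\big)_+.
\end{equation}
Indeed, if $\norm{a}_\infty\ge\norm{a}/2$, both sides equal $\norm{a}_\infty$. Otherwise $a$ is a convex combination of the vectors $\frac12\norm{a}(e_i+e_j)$ with $i\ne j$. The left side is convex and equals $\norm{a}/2$ at these vectors.

A decoder $D$ is a randomized grouping that outputs a state or abstains. Let $Q_{s's}$ be the probability that it outputs $s'$ in state $s$, and call $g_s=Q_{ss}-\sum_{s'\ne s}Q_{s's}$ the margin of $s$. For $w\in\Delta_S$, optimizing separately at each observation gives
\[
\max_D\sum_sw_sg_s=\sum_o\Big(2\max_sw_s\O(o\mid s)-(\O w)_o\Big)_+\ge2\,\E\norm{\O(\sigma_sw_s)_s}-1\ge\delta-\norm{w}_2.
\]
The two inequalities use \eqref{eq:signs} and Lemma \ref{lem:basic}(c). The right side is at least $\delta/2$ when $\norm{w}_\infty\le1/K$. If $S\ge K$, the minimax theorem gives one decoder with $\sum_sw_sg_s\ge\delta/2$ for all such $w$. Hence fewer than $K$ states lie outside $J=\{s:g_s\ge\delta/2\}$. If $S<K$, this holds for any decoder. By Lemma \ref{lem:basic}(b), we may assume that $D$ is random at no more than $S$ observations.

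\paragraph{Step 2. The remaining directions.} Diagonal dominance gives $\norm{Q_{JJ}r}\ge\frac\delta2\norm{r}$ for $r\in\R^J$. Thus $W=\{v\in\R^S:(Qv)_J=0\}$ has dimension less than $K$, and every $x$ can be written as
\[
x=v+r,\qquad v\in W,\qquad\norm{r}\le\tfrac2\delta\norm{Qx}.
\]
Choose a $1/8$-net $\{v^i\}$ of the unit sphere of $W$ with at most $17^K$ points. Let $\Phi(o)$ record the output of $D$, or $o$ itself if $D$ is random there. Let it also record whether $(\O v^i)_o\ge0$ for each $i$. There are at most $(2S+1)2^{17^K}$ groups.

We have $\norm{Qx}\le\norm{\Phi\O x}$ and $\norm{\Phi\O v^i}=\norm{\O v^i}$. The latter implies $\norm{\Phi\O v}\ge\norm{\O v}-\norm{v}/4$ on $W$. For balanced $x$ with $\norm{x}=1$, it follows that
\[
\norm{\Phi\O x}\ge\norm{\O v}-\tfrac14\norm{v}-\norm{r}\ge\tfrac14-\tfrac94\norm{r}\ge\tfrac14-\tfrac{9}{2\delta}\norm{\Phi\O x}.
\]
Hence $\norm{\Phi\O x}\ge\delta/22\ge(2\alpha-1)/25$. \qed

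\section{Proofs for Hardness of Grouping}\label{app:lower}

\subsection{Guess-and-list emissions (Proposition \ref{prop:hard})}

For $x\in\R^{\F_q^L}$, define
\[
(Px)(u)=\frac1t\sum_{\gamma\in\Gamma}x(u-\gamma),\qquad W_u=x(u)+\frac{\lambda}{\eta t}\sum_{\gamma\in\Gamma}\xi_\gamma\,x(u-\gamma).
\]
Let $\pi$ be the Bernoulli$(\eta)$ product law, and take expectations over $\xi\sim\pi$. Definition \ref{def:hard} gives
\begin{equation}\label{eq:rows}
(\O x)(u,\xi)=\frac{\pi(\xi)W_u}{1+\lambda},\qquad\E W_u=\big((I+\lambda P)x\big)(u).
\end{equation}

\paragraph{Step 1. Spectral bound.} Weil's theorem \cite{weil} states that $|\sum_{z\in\F_q}e^{2\pi\mathrm{i}f(z)/q}|\le(d-1)\sqrt q$ for every polynomial $f$ over $\F_q$ of degree $1\le d<q$. Substitute $a=z^2$ in the definition of $\Gamma$. The sum of a nontrivial character over $\Gamma$ then has modulus at most $((2L-1)\sqrt q+1)/2\le L\sqrt q$. Characters diagonalize $P$ and $q\le3t$, so every balanced $x$ satisfies
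\begin{equation}\label{eq:spectral}
\norm{Px}_2\le\frac{L\sqrt q}{t}\norm{x}_2\le\frac{3L}{\sqrt q}\norm{x}_2.
\end{equation}

\paragraph{Step 2. Trimmed averages are nearly constant.} Fix $x$. For each $u$, let $J_u\subseteq\Gamma$ index the $m$ largest positive values and the $m$ most negative values of $x(u-\gamma)$, taking all values of a sign if there are fewer than $m$. Let
\[
y(u)=\frac1t\sum_{\gamma\notin J_u}x(u-\gamma),\qquad\delta=L\sqrt{6/m}\le\frac{\zeta}{4\lambda}.
\]
We claim that there is a number $c$ with
\begin{equation}\label{eq:trim}
\norm{y-c\one}\le\delta\norm{x}.
\end{equation}

For a set $X$ of states, let $N_X(u)=|\{\gamma:u-\gamma\in X\}|$. Over uniform $u$, it has mean $\nu_X=t|X|/n$. By \eqref{eq:spectral}, its variance is at most $L^2q|X|/n\le3L^2\nu_X$. We deduce that
\begin{equation}\label{eq:level}
\frac1n\sum_u\big|(N_X(u)-m)_+-(\nu_X-m)_+\big|\le\delta\nu_X.
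\end{equation}
If $\nu_X\ge m/2$, the left side is at most $\sqrt{3L^2\nu_X}\le\delta\nu_X$. If $\nu_X<m/2$, then $(N_X-m)_+\le(N_X-\nu_X)^2/(2m)$, so the left side is at most $\delta^2\nu_X/4$.

With $X_r^\pm=\{s:\pm x(s)>r\}$, we have
\[
y(u)=\frac1t\int_0^\infty\Big[(N_{X_r^+}(u)-m)_+-(N_{X_r^-}(u)-m)_+\Big]dr.
\]
Define $c$ by the same formula with each $N_X(u)$ replaced by $\nu_X$. Then \eqref{eq:level} gives $\norm{y-c\one}\le\delta\int_0^\infty(|X_r^+|+|X_r^-|)\,dr=\delta\norm{x}$, proving \eqref{eq:trim}.

\paragraph{Step 3. The emission is observable.} Let $x$ be balanced. Let $A_u$ be the event that $\xi_\gamma=0$ for all $\gamma\in J_u$. Its complement has probability $p\le2m\eta=\zeta/4$. Writing $z=x(u)+\lambda y(u)$, we have
\[
\E[W_u\one_{A_u}]=(1-p)z,\qquad\E[W_u\one_{A_u^c}]=pz+\lambda(Px-y)(u).
\]
Thus $\E|W_u|\ge(1-2p)|z|+\lambda|(Px-y)(u)|$. Summing over $u$ and using $\one^\top Px=0$,
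\begin{align*}
(1+\lambda)\norm{\O x}&\ge(1-\zeta/2)\big(\norm{x+\lambda y}+\lambda\norm{Px-y}\big)\\
&\ge(1-\zeta/2)\big(\norm{x}-\lambda\norm{y}+\lambda|\one^\top y|\big).
\end{align*}
By \eqref{eq:trim}, $\norm{y}-|\one^\top y|\le2\norm{y-c\one}\le\zeta\norm{x}/(2\lambda)$. Therefore $(1+\lambda)\norm{\O x}\ge(1-\zeta/2)^2\norm{x}\ge(1-\zeta)\norm{x}$.

\paragraph{Step 4. The mean is badly conditioned.} Define the balanced vectors
\[
x^v=\sum_{j=0}^L(-\lambda P)^j(e_v-\one/n),
\]
which are translates of $x^0$.

The distributions $P^je_0$ for $0\le j\le L$ have disjoint supports. To see this, suppose that a sum of $j$ points of $\Gamma$ equals a sum of $j'$ points, with $j,j'\le L$. Pad both lists of parameters $a$ with zeros to length $L$. The lists have the same first $L$ power sums. Since $q>L$, Newton's identities show that they are equal as multisets. Counting nonzero entries gives $j=j'$.

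Write $x^0=w-c'\one/n$, where $w=\sum_{j\le L}(-\lambda P)^je_0$. By disjointness, $\norm{w}\ge\lambda^L$. The support of $w$ has at most $(t+1)^L\le2n/3$ points, so $|c'|\le3\norm{x^0}$. Hence $\norm{w}\le4\norm{x^0}$. The sum defining $x^0$ telescopes under $I+\lambda P$, and \eqref{eq:spectral} bounds the last term. We obtain
\begin{equation}\label{eq:green}
\norm{x^v}\ge\frac{\lambda^L}{4},\qquad\norm{(I+\lambda P)x^v}\le2+\sqrt n\Big(\frac{3L\lambda}{\sqrt q}\Big)^{L+1}=2+\frac{(3L\lambda)^{L+1}}{\sqrt q}.
\end{equation}

\paragraph{Step 5. A short grouping sees only the mean.} Draw $(U,\xi)$ from the reference law and let $C$ be its group. Write $\E_u$ for expectation given $U=u$, and set $\beta_{u,\gamma}=\E_u|\E_u[\xi_\gamma\mid C]-\eta|$. By Pinsker's inequality and the independence of the $\xi_\gamma$,
\[
\frac2n\sum_{u,\gamma}\beta_{u,\gamma}^2\le\sum_\gamma I(\xi_\gamma;C\mid U)\le I(\xi;C\mid U)\le I(\Phi).
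\]
The average of $\beta_{u,\gamma}$ over $(u,\gamma)$ is therefore at most $\sqrt{I(\Phi)/(2t)}$. By \eqref{eq:rows} and the triangle inequality, every $x$ satisfies
\[
(1+\lambda)\norm{\Phi\O x}\le\sum_u\E_u\big|\E_u[W_u\mid C]\big|\le\norm{(I+\lambda P)x}+\frac{\lambda}{\eta t}\sum_{u,\gamma}\beta_{u,\gamma}|x(u-\gamma)|.
\]
Take $x=x^v$ and average over $v$. For each state $s$, the average of $|x^v(s)|$ is $\norm{x^0}/n$. The last term thus has average at most $(\lambda/\eta)\norm{x^0}\sqrt{I(\Phi)/(q-1)}$. Dividing by $(1+\lambda)\norm{x^0}$ and applying \eqref{eq:green} proves \eqref{eq:hard}. \qed

\subsection{Proofs of Theorems \ref{thm:lower} and \ref{thm:threshold} and Corollary \ref{cor:class}}

Given $S\ge(4L)^L$, Bertrand's postulate provides a prime $q\in(S^{1/L}/2,S^{1/L}]$, and this prime exceeds $2L$. We use the guess-and-list emission for this $q$, padded to $S$ states by Lemma \ref{lem:basic}(c). The bound \eqref{eq:hard} is unaffected, since the vectors $x^v$ vanish on the new states.

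\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $\zeta=1/2$ and $\lambda=1/(2\alpha)-1$, so that $\lambda\ge1/(4\alpha)\ge1$. The emission is $\alpha$-observable. The first term in \eqref{eq:hard} is at most $16\alpha(4\alpha)^L=4(4\alpha)^{L+1}$. For the other two terms, use $1/\eta=\cO(L^2/\alpha^2)$ and $I(\Phi)\le b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Since $G_S$ is nondecreasing in $\alpha$, we may assume $\alpha\ge1/2$. Choose $\lambda>1$ and $\zeta>0$ with $\alpha_0=(1-\zeta)/(1+\lambda)$ so close to $1/2$ that
\[
p:=\frac{\alpha-\alpha_0}{1-\alpha_0}\le2\alpha-1+\epsilon/3.
\]
Choose $L$ with $4\lambda^{-L}\le\epsilon/3$, and let $\theta=1/(2L)$. Let $\O'$ reveal the state through a new symbol with probability $p$, and follow $\O$ otherwise. Then $\obs(\O')\ge p+(1-p)\alpha_0=\alpha$. Every grouping satisfies $\norm{\Phi\O'x}\le p\norm{x}+\norm{\Phi\O x}$. For $S^\theta$ bits, the first term in \eqref{eq:hard} is at most $\epsilon/3$, and the other two tend to zero as $S\to\infty$.
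\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:class}]
For the first claim, concatenate the $M$ groupings from Lemma \ref{lem:basic}(a) with $\epsilon=\alpha/2$.

For the second, let $\O$ be the emission from the proof of Theorem \ref{thm:lower} with $L=1$. Observations are tuples $(o^1,\ldots,o^M)$. Emission $i$ draws $o^i$ from $\O$ and the other coordinates independently from the reference law, so it is $\alpha$-observable. A common grouping with $N$ groups acts on emission $i$ as a randomized grouping $\Phi_i$ of $o^i$. When all coordinates are drawn independently from the reference law and $C$ is their group,
\[
\sum_iI(\Phi_i)=\sum_iI(o^i;C)\le I(o^1,\ldots,o^M;C)\le\ln N.
\]
The first term in \eqref{eq:hard} is at most $64\alpha^2\le\alpha/4$, and the second is at most $\alpha/8$ for large $S$. Keeping $\alpha/2$ therefore requires $I(\Phi_i)\ge(\alpha\eta/8)^2(q-1)=\Omega(\alpha^6S)$ for every $i$.
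\end{proof}

\section{Proofs for Learning from Grouped Observations}\label{app:learning}

\subsection{Proof of Theorem \ref{thm:lock}}

\paragraph{The model class.} Add two perfectly observed states, \textsf{win} and \textsf{lose}, using Lemma \ref{lem:basic}(c). Observing \textsf{win} gives reward $1$, and all other rewards are $0$. Let $\nu_+^v$ and $\nu_-^v$ be the normalized positive and negative parts of $x^v$. Their supports are disjoint, and $\nu_+^v-\nu_-^v=2x^v/\norm{x^v}$.

Models are indexed by $v\in\F_q^L$ and $z\in\{0,1\}^{H-1}$. The first state has law $\nu_+^v$. Step $h$ \emph{succeeds} if $s_h$ is in the support of $\nu_+^v$ and $a_h=z_h$. For $h\le H-2$, the next state has law $\nu_+^v$ after a success and $\nu_-^v$ otherwise. The last state is \textsf{win} if step $H-1$ succeeds and \textsf{lose} otherwise. The reward is thus earned exactly when $a_{1:H-1}=z$.

\paragraph{Raw observations.} Let $B_v=\{o:(\O\nu_+^v)_o>(\O\nu_-^v)_o\}$. Suppose $z_{1:h-1}$ is known, where $h\le H-2$. Play it, followed by a candidate action. If the candidate is $z_h$, then $o_{h+1}$ has the same law as $o_1$. Otherwise the two laws differ by at least $\alpha$ on $B_v$ for the true $v$. Estimating the probabilities of all $n$ sets $B_v$ to accuracy $\alpha/5$ separates these cases. By Hoeffding's inequality and a union bound, $\cO(\alpha^{-2}\log(SH))$ episodes per step suffice. The reward identifies the last action.

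\paragraph{Grouped observations.} By Proposition \ref{prop:hard}, we can fix $v$ such that $\Phi\O\nu_+^v$ and $\Phi\O\nu_-^v$ are within $\alpha_b$ in total variation. Consider the null model in which no step succeeds. Given the history, its next output has the same law as under model $(v,z)$ unless $a_{1:h}=z_{1:h}$ in the current episode. In that case the two laws differ by at most $\alpha_b$ for $h\le H-2$, and by at most $1$ for $h=H-1$.

Couple the two runs until they first differ. For uniform $z$, the event $a_{1:h}=z_{1:h}$ has probability $2^{-h}$ in the null run. After $K$ episodes, the total variation distance between the runs, averaged over $z$, is therefore at most $K(\alpha_b+2^{1-H})$.

The value of a policy in model $(v,z)$ is the probability that it plays $z$ when all states before step $H$ are drawn independently from $\nu_+^v$. These values sum to $1$ over $z$, so a policy is $1/4$-optimal for at most one $z$. A learner that succeeds with probability $2/3$ in every model must then satisfy
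\[
2/3\le2^{1-H}+K(\alpha_b+2^{1-H}).
\]
Since $H\ge3$, this gives $K=\Omega(\min\{1/\alpha_b,2^H\})$. \qed

\subsection{Proof of Proposition \ref{prop:local}}

By Lemma \ref{lem:basic}(a), we may assume that $\fO$ is finite at the cost of halving $\alpha$. Apply Lemma \ref{lem:prior} with $\mu_0=(\nu+\one/S)/2$, so that $\mu\ge\nu/4$. Let $\Phi$ be Algorithm \ref{alg:sample} with $k=1$.

Let $K(s,s')$ be the probability of output $s'$ in state $s$. This kernel is reversible with respect to $\mu$, and $\E_\mu[fKf]=\E(\E[f(s)\mid o])^2$. Let $\kappa=\alpha^2/300$. Applying Lemma \ref{lem:prior} to small mult
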